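# Nonstationary Covariance Functions from Geodesic Distance: Rigidity above Smoothness 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth field of kernel matrices on $\mathbb R^P$, $P\ge2$, defines a geodesic distance, which we assume is complete. We ask when a stationary correlation function of this distance is positive definite. For the Matérn correlation with smoothness $\nu>1/4$, validity on an open region, even at a single range, forces shortest paths between its points to be unique. Conversely, uniqueness gives validity at short ranges on each compact subset. If the field is periodic or constant outside a bounded set, the only such models valid on the whole space are deformations of stationary ones.

The method also shows that round spheres are the only closed Riemannian manifolds of dimension at least two that carry a geodesic Matérn field with $\nu>1/4$, or Lévy's Brownian motion. In two dimensions the threshold $1/4$ is sharp, both for the uniqueness statement and for closed surfaces.

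## The General Problem of Nonstationary Distance

Paciorek and Schervish (2003) describe the local scale and direction of dependence by positive definite kernel matrices $\Sigma(x)$. They replace the squared distance in a stationary correlation by

$$Q(x,y)=(x-y)^T\left(\frac{\Sigma(x)+\Sigma(y)}2\right)^{-1}(x-y)$$

and multiply by a normalizing factor. As they point out, this measure of separation violates the triangle inequality. It also ignores everything lying between $x$ and $y$. The distance with the same local behavior and neither drawback is

$$d(x,y)=\inf_{\gamma:\,x\to y}\int\sqrt{\dot\gamma^T\,\Sigma(\gamma)^{-1}\dot\gamma}\;dt. \tag{1}$$

We determine when $d$ can take the place of $\sqrt Q$ for Matérn smoothness above $1/4$. The obstruction is a pair of locations joined by two shortest paths, such as the routes on either side of a patch of short correlation length. No smooth, nonvanishing normalizing factor removes it.

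## Current Approaches

- Shortest-path distances are used in kriging with locally varying anisotropy. They can give indefinite matrices (Curriero 2006), so they are often approximated by Euclidean distances first (Boisvert and Deutsch 2011).
- Deformation of the input space (Sampson and Guttorp 1992) gives valid functions of a flat geodesic distance. Stochastic differential equations allow general fields (Fuglstad et al. 2015; Pereira, Desassis and Allard 2022), but their covariances are generally not functions of $d$.
- Several obstructions are known on Riemannian manifolds.
  - Validity of the squared exponential at *every* range forces flatness (Feragen, Lauze and Hauberg 2015). It is valid at no range on circles or on closed manifolds that are not simply connected (Da Costa, Mostajeran and Ortega 2023; Li 2024).
  - Validity of the exponential at every range is equivalent to the existence of Lévy's Brownian motion. A closed manifold of dimension at least two with this property is simply connected (Hjorth, Kokkendorff and Markvorsen 2002).
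  - Venet (2016, 2019), the closest work to ours, obtains obstructions from minimal closed geodesics and rules out fractional Brownian fields on cylinders.
  - On round spheres the Matérn is valid exactly for $\nu\le1/2$ (Gneiting 2013).

Our argument works at a single range and needs no symmetry, closed geodesic or assumption on the fundamental group. To our knowledge, the classification of closed manifolds was open even for Lévy's Brownian motion.

## Correlation Functions and Shortest Paths

A symmetric function is *valid* on a set if it gives a positive semidefinite matrix on every finite subset. We say that $R$ has *order* $\alpha\in(0,2]$ if $R(0)=1$, $R$ is smooth with $R'<0$ on $(0,\infty)$, and

$$\left|\frac{d^k}{d\tau^k}\big(1-R(\tau)\big)\right|\le C_k\tau^{\alpha-k}\qquad(0<\tau\le1,\ k\ge0).$$

Changing the range, from $R(\tau)$ to $R(\tau/\kappa)$, preserves the order.

- The Matérn correlation $R_\nu(\tau)=2^{1-\nu}\Gamma(\nu)^{-1}\tau^\nu K_\nu(\tau)$ has order $2\nu$ if $\nu<1$. If $\nu\ge1$, it has every order below $2$.
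- The correlations $\exp(-\tau^\alpha)$ and $(1+\tau^\alpha)^{-\beta}$, $\beta>0$, have order $\alpha$.

Throughout, $X$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $P\ge2$ and with distance $d$. This includes (1) for every smooth bounded $\Sigma(\cdot)$. We study

$$\mathcal K(x,y)=c(x,y)\,R\big(d(x,y)\big), \tag{2}$$

where $R$ has order $\alpha$ and $c$ is smooth, symmetric and nowhere zero.

Let $Z$ be the set of pairs joined by at least two shortest paths in $X$, and let $Z_y=\{x:(x,y)\in Z\}$. An open set $U$ *has unique shortest paths* if $Z\cap(U\times U)=\emptyset$. We use three standard facts.

**(G1)** Off the diagonal, $d$ is locally semiconcave, meaning concave plus smooth in coordinates. Let $S(x,y)$ be the compact set of covector pairs $(a,b)$ dual to $(-\dot\gamma(0),\dot\gamma(d(x,y)))$, where $\gamma$ ranges over unit-speed shortest paths from $x$ to $y$. Either $a$ or $b$ determines $\gamma$. In coordinates, as $t\downarrow0$,

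$$d(x+tu,y+tv)=d(x,y)+t\,h(u,v)+o(t),\qquad h(u,v)=\min_{(a,b)\in S(x,y)}(a\cdot u+b\cdot v).$$

In particular, $d(\cdot,y)$ is differentiable at $x\ne y$ exactly when $x\notin Z_y$, and its gradient then has length one. See Mantegazza and Mennucci (2003), applied to the distance from the diagonal of $X\times X$.

**(G2)** The *cut point* of a geodesic from $y$ is the last point to which it is a shortest path. The time of that point, in $(0,\infty]$, is continuous on the unit tangent bundle. Every point of $Z_y$ is a cut point of $y$. If $x$ is not a cut point of $y$, then $d^2$ is smooth near $(x,y)$ (Sakai 1996, Chapter III).

**(G3)** An open set disjoint from $Z_y$ contains no cut point of $y$ (compare Bishop 1977). Indeed, away from $y$ the function $d(\cdot,y)$ is differentiable and semiconcave on that set, hence $C^1$. An integral curve of its gradient then prolongs the shortest path to any of its points.

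## Validity of Geodesic Covariances

**Theorem 1.** *Let $\Sigma(\cdot)$ be smooth on $\mathbb R^P$, $P\ge2$, with complete distance (1). Let $U$ be open.*

*(a) If (2) is valid on $U$ with $\alpha>1/2$, then $U$ has unique shortest paths.*

*(b) If $U$ has unique shortest paths, $V\subset U$ is compact and $\nu>0$, then $R_\nu(d/\kappa)$ is valid on $V$ for all sufficiently small $\kappa$.*

For $\nu>1/4$, therefore, every compact subset of $U$ admits a valid range if and only if $U$ has unique shortest paths.

**Corollary 1.** *Suppose also that $\Sigma(\cdot)$ is constant outside a bounded set, or periodic under a full-rank lattice. Fix $\nu>1/4$ and $\kappa>0$. Then $R_\nu(d/\kappa)$ is valid on $\mathbb R^P$ if and only if $d(x,y)=|T(x)-T(y)|$ for a diffeomorphism $T$ of $\mathbb R^P$.*

**Theorem 2.** *Let $X$ be compact. If (2) is valid on $X$ with $\alpha>1/2$, then $X$ is isometric to a round sphere and $\alpha\le1$.*

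**Corollary 2.** *Let $X$ be compact.*

- *For $\nu>1/4$ and $\kappa>0$, the function $R_\nu(d/\kappa)$ is valid if and only if $X$ is a round sphere and $\nu\le1/2$.*
- *For $1/4<H\le1$, a Gaussian field with $\operatorname{Var}(f(x)-f(y))=d(x,y)^{2H}$ exists if and only if $X$ is a round sphere and $H\le1/2$. Lévy's Brownian motion is the case $H=1/2$.*

The necessary conditions all come from one estimate.

**Theorem 3.** *If (2) is valid on an open set $U\subset X$, then the Hausdorff dimension of $Z\cap(U\times U)$ is at most $P+2-2\alpha$.*

## Proof of Theorem 3

It is familiar that the smoothness of a covariance on the diagonal limits its roughness elsewhere (Stein 1999). We use this principle to count pairs. At a pair in $Z$, two increments of the field at scale $t$ have covariance of size $t$, and one increment can be this strongly related to only so many nearly uncorrelated others.

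Put $r=P+1$ and $\epsilon_k=(-1)^k\binom rk$.

**Step 1: a nonzero mixed difference.** Fix $(x,y)\in Z$, and let $h$ be as in (G1). We claim that there are vectors $u,v,w$ with

$$m:=\sum_{k=0}^r\epsilon_k\big[h(u,w+kv)-h(0,w+kv)\big]\ne0. \tag{3}$$

Suppose not. For fixed $u$, the bounded function $h(u,\cdot)-h(0,\cdot)$ is then a polynomial along every arithmetic progression, so it is constant. Hence $h(u,v)=h(u,0)+h(0,v)$ for all $u,v$.

Take distinct $(a,b),(a',b')\in S(x,y)$, and let $u,v$ be the unit vectors dual to $-a,-b'$. Then $h(u,0)=h(0,v)=-1$, so $h(u,v)=-2$. This requires $(a,b')\in S(x,y)$. That is impossible, since $a$ determines the path and $b\ne b'$.

The claim follows. By continuity, $u,v,w$ can be taken rational.

**Step 2: a lower bound on covariances.** Cover $U$ by countably many coordinate balls $B$. Choose them so small that the concentric ball $3B$ has closure in $U$ and in the chart, and $d^2$ is smooth near the closure of $3B\times3B$.

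Let $f$ be a centered Gaussian field on $U$ with covariance $\mathcal K$. Given two of the balls, $B$ and $B'$, and rational $u,v,w$, define for small $t$

$$F_t(x)=f(x+tu)-f(x),\qquad G_t(y)=\sum_{k=0}^r\epsilon_k f(y+tw+ktv),$$

$$D_t(x,y)=\operatorname{Cov}\big(F_t(x),G_t(y)\big),\qquad (x,y)\in2B\times2B'.$$

Expand (2) using (G1). The constant and linear terms cancel in the mixed difference, leaving

$$D_t(x,y)=t\,c(x,y)R'(d(x,y))\,m+o(t).$$

By Step 1, $Z\cap(U\times U)$ is therefore a countable union of sets $Z'$ of the following kind. There are fixed $B,B',u,v,w$ and $\delta>0$ such that $Z'\subset B\times B'$ and, on $Z'$,

$$d\ge\delta,\qquad |D_t|\ge\delta t\quad\text{for }0<t<\delta.$$

Fix one such set. Away from the diagonal $\mathcal K$ is locally Lipschitz, so $D_t$ is Lipschitz near $Z'$, uniformly for small $t$. Thus, for some fixed $\eta>0$, we have $|D_t|\ge\delta t/2$ on the $\eta t$-neighborhood $Z'_{\eta t}$. Consequently

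$$\iint_{2B\times2B'}D_t^2\ \ge\ \tfrac14\delta^2t^2\operatorname{Vol}(Z'_{\eta t}). \tag{4}$$

**Step 3: an upper bound.** Within either enlarged ball, $d(y,y')^2$ is smooth and comparable to $|y-y'|^2$. Derivatives of $d$ of order $k$ are therefore $O(|y-y'|^{1-k})$. By the chain rule, derivatives of $\mathcal K$ of order $2r$ are $O(|y-y'|^{\alpha-2r})$.

At separations $O(t)$ we have $\mathcal K=c+O(t^\alpha)$, and mixed differences of $c$ are $O(t^2)$. At larger separations we bound differences by derivatives. Together these give

$$\operatorname{Var}F_t(x)\le Ct^\alpha,\qquad \big|\operatorname{Cov}(G_t(y),G_t(y'))\big|\le Ct^\alpha\left(1+\frac{|y-y'|}t\right)^{\alpha-2r}.$$

Since $2r-\alpha>P$, the last bound integrates in $y'$ to at most $Ct^{\alpha+P}$. For $g\in L^2(2B')$, the Cauchy–Schwarz inequality and Schur's test now yield

$$\left(\int D_t(x,y)g(y)\,dy\right)^2\le\operatorname{Var}F_t(x)\,\operatorname{Var}\int G_t(y)g(y)\,dy\le Ct^{2\alpha+P}\|g\|_2^2.$$

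Take $g=D_t(x,\cdot)$ and integrate in $x$. This gives $\iint D_t^2\le Ct^{2\alpha+P}$, so by (4),

$$\operatorname{Vol}(Z'_{\eta t})\le Ct^{P+2\alpha-2}.$$

As $Z'\subset\mathbb R^{2P}$, its upper box dimension is at most $2P-(P+2\alpha-2)$. Taking the countable union proves the theorem. ∎

## Propagation of Multiple Shortest Paths

We next show that points of $Z_y$ lie on curves in $Z_y$, with one exception. This is a case of the propagation theorem of Albano and Cannarsa (1999), and we include a short proof.

**Lemma 1.** *Let $x\in Z_y$. Either every neighborhood of $x$ contains a nonconstant continuous curve in $Z_y$, or $X$ is compact and $x$ is the only cut point of $y$.*

*Proof.* Let $A$ be the set of initial unit velocities of shortest paths from $x$ to $y$.

Suppose first that $A$ is the whole unit sphere. Every geodesic from $x$ then has cut point $y$. Hence $X$ is compact, and every point lies on a shortest path from $x$ to $y$. Applying this to points near $y$ shows that every geodesic from $y$ has cut point $x$.

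Otherwise, choose coordinates in which $x=0$ and the metric at $0$ is Euclidean. For large $C$, the function $\Phi(z)=C|z|^2-d(z,y)$ is convex on a small ball. Extend it to a convex function on $\mathbb R^P$. By (G1), its subdifferential at $0$ is $\operatorname{conv}A$.

Follow the segment from the midpoint of two distinct elements of $A$ to a unit vector outside $A$. Let $\theta$ be its direction and $a$ its last point in $\operatorname{conv}A$. Then $|a|<1$, and $a+s\theta\notin\operatorname{conv}A$ for all $s>0$. Define

$$z_s=\arg\min_z\left\{\Phi(z)+\tfrac12|z-a-s\theta|^2\right\}.$$

This proximal point depends continuously on $s$, and it is characterized by $a+s\theta-z_s\in\partial\Phi(z_s)$. Thus $z_0=0$, and $z_s\ne0$ for $s>0$.

As $s\downarrow0$, this subgradient tends to $a$, which has length less than one. But at points of differentiability, $|\nabla\Phi(z)|\to1$ as $z\to0$. So $\Phi$ is not differentiable at $z_s$ for small $s$, and $z_s\in Z_y$. ∎

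**Lemma 2.** *Suppose that (2) is valid on an open set $U$ with $\alpha>1/2$. For almost every $y\in U$, either $y$ has no cut point in $U$, or $X$ is compact and $y$ has exactly one cut point.*

*Proof.* By Theorem 3, $Z\cap(U\times U)$ has zero $(P+1)$-dimensional Hausdorff measure. By Eilenberg's slicing inequality (Federer 1969, 2.10.25), $Z_y\cap U$ has zero length for almost every $y\in U$. Such a set contains no nonconstant curve. If it is empty, apply (G3). If not, apply Lemma 1. ∎

## Proof of Theorem 1

**Part (a).** The space is not compact, so by Lemma 2 almost every $y\in U$ has no cut point in $U$. If $(x_0,y_0)\in Z\cap(U\times U)$, then by (G2) every $y$ near $y_0$ has a cut point near $x_0$. This is a contradiction.

**Part (b).** This is a standard application of Gårding's inequality. By (G2) and (G3), $d^2$ is smooth on $U\times U$. On a neighborhood of $V\times V$ we can write

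$$d(x,y)^2=(x-y)^TN(x,y)(x-y).$$

Here $N$ is a smooth, uniformly positive definite matrix function on $\mathbb R^{2P}$, constant outside a compact set. To construct it, use Taylor's formula near the diagonal, $d^2|x-y|^{-2}I$ off the diagonal, and $I$ away from $V\times V$. Combine these by a partition of unity.

Put $s=\nu+P/2$. The Matérn spectral density shows that, near $V\times V$, the function $R_\nu(d/\kappa)$ is a positive constant times

$$\int e^{i(x-y)\cdot\xi/\kappa}\,p(x,y,\xi)\,d\xi,\qquad p=(\det N)^{-1/2}\big(1+\xi^TN^{-1}\xi\big)^{-s}.$$

This integral is $(2\pi\kappa)^P$ times the kernel of a semiclassical pseudodifferential operator $\mathcal A$ of order $-2s$. Let $\Lambda=(1-\kappa^2\Delta)^{s/2}$. Up to an error $O(\kappa)$ in operator norm on $L^2$, the operator $\Lambda\mathcal A\Lambda$ has symbol $(1+|\xi|^2)^sp(x,x,\xi)$.

That symbol has order zero and is bounded below by some $2\delta>0$. The semiclassical Gårding inequality gives $\operatorname{Re}\Lambda\mathcal A\Lambda\ge\delta$ for small $\kappa$ (Zworski 2012, Chapters 4 and 9). For small $\kappa\le1$ and real test functions $g$ supported near $V$, it follows that

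$$\iint R_\nu\big(d(x,y)/\kappa\big)g(x)g(y)\,dx\,dy\ \ge\ \delta'\kappa^P\|\Lambda^{-1}g\|_2^2\ \ge\ \delta'\kappa^P\|g\|_{H^{-s}}^2, \tag{5}$$

with $\delta'>0$. Letting $g$ approach a finite combination of point masses proves validity on $V$. ∎

**Proof of Corollary 1.** Validity excludes cut points, by (a) and (G3), and hence excludes conjugate points. A metric without conjugate points is flat in each of our two cases:

- when it is Euclidean outside a compact subset of $\mathbb R^P$ (Green and Gulliver 1985; Croke 1991);
- when it is a metric on a torus (Hopf 1948; Burago and Ivanov 1994).

A complete, simply connected flat manifold is isometric to Euclidean space, which provides $T$. The converse is immediate. ∎

## Proof of Theorem 2

Every geodesic in a compact manifold has a cut point. By Lemma 2, almost every $y$ has exactly one cut point $y^*$. By (G2) the cut point depends continuously on the initial unit vector, so this holds for every $y$.

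Every point then lies on a shortest path from $y$ to $y^*$. In particular,

$$d(x,x^*)=d(x,y)+d(y,x^*)=d(x,y^*)+d(y^*,x^*).$$

Adding the two expressions gives $d(x,x^*)=d(y,y^*)$.

Thus $X$ is a *wiedersehen manifold*: the cut locus of each point is a single point at a common distance. Every such manifold is isometric to a round sphere. This is the spherical case of the Blaschke conjecture, proved by Green for surfaces and by Berger, Kazdan, Weinstein and Yang in higher dimensions (Besse 1978, Appendices D and E; Yang 1980).

On a round sphere, $Z$ is the set of antipodal pairs and has dimension $P$. Theorem 3 then gives $\alpha\le1$. ∎

**Proof of Corollary 2.** If the fractional field exists, then $\exp(-d^{2H})$ is valid (Schoenberg 1938). Both necessity statements now follow from Theorem 2. Sufficiency on spheres is known (Gneiting 2013; Istas 2005). ∎

## Geodesic Covariances in 2D

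In the plane, for $1/4<\nu\le1/2$, the range plays no role on geodesically convex regions.

**Theorem 4.** *In the setting of Theorem 1, let $P=2$ and $1/4<\nu\le1/2$. Suppose that $U$ contains every shortest path between its points. The following are equivalent:*

1. *$R_\nu(d/\kappa)$ is valid on $U$ for some $\kappa$.*
2. *$U$ has unique shortest paths.*
3. *$R_\nu(d/\kappa)$ is valid on $U$ for every $\kappa$.*

*Proof.* By Theorem 1(a), it suffices to show that 2 implies 3. We use the classical integral-geometric construction (compare Morozova and Chentsov 1968).

Call a maximal geodesic in $U$ a line. By (G3), every segment of a line is a shortest path. Lines are therefore properly embedded in $U$, and two distinct lines meet at most once, transversally. Contracting along shortest paths shows that $U$ is simply connected, so each line divides it into two sides. A line avoiding $x$ and $y$ separates them exactly when it crosses the shortest path between them.

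Give the oriented lines their Liouville measure. On any transversal, this is $|\sin\theta|\,d\sigma\,d\theta$ in terms of arc length $\sigma$ and crossing angle $\theta$ (Santaló 1976). If $L_x$ is the set of lines with $x$ on their left, then

$$4\,d(x,y)=\|1_{L_x}-1_{L_y}\|_{L^2}^2.$$

By Schoenberg's theorem, $e^{-\lambda d}$ is valid for every $\lambda>0$. This settles $\nu=1/2$. For $\nu<1/2$, use the mixture representation

$$R_\nu(\tau)=C_\nu\int_1^\infty e^{-\lambda\tau}(\lambda^2-1)^{-\nu-1/2}\,d\lambda,\qquad C_\nu>0. \tag{6}$$

This completes the proof. ∎

## Geodesic Covariances in 3D and Higher

With three or more inputs, one pair joined by exactly two shortest paths excludes every Matérn model, however rough.

**Theorem 5.** *Let $P\ge3$. Suppose that an open set $U\subset X$ contains points $x\ne y$ for which $S(x,y)$ is disconnected. Then (2) is not valid on $U$ for any $\alpha>0$.*

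*Proof.* Split $S(x,y)$ into nonempty compact sets $S_1,S_2$ with disjoint closed neighborhoods $O_1,O_2$. Limits of shortest paths are shortest paths. Hence $S(x',y')\subset O_1\cup O_2$ for all $(x',y')$ in a small coordinate ball $W\subset U\times U$ around $(x,y)$.

Let $W_i$ be the set of pairs in $W$ for which $S$ meets $O_i$. These two sets are relatively closed and cover $W$, and $W_1\cap W_2\subset Z$. Slightly shortening a path in $S_i$ gives a pair with a unique shortest path, which still belongs to $O_i$. So the open sets $W\setminus W_1$ and $W\setminus W_2$ are both nonempty.

Every segment from one of these open sets to the other meets $W_1\cap W_2$. A projection of $W_1\cap W_2$ onto a hyperplane therefore has interior, and $\dim(Z\cap W)\ge2P-1\ge P+2$. By Theorem 3, (2) cannot be valid. ∎

## Examples

**1. The threshold in Theorem 1(a) is sharp for $P=2$.** We construct a field and an open set without unique shortest paths on which the Matérn with $\nu\le1/4$ is valid at short ranges.

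Take a complete metric on the plane that contains a flat cylinder of circumference $2$, with coordinates $(\theta,z)$, $|z|<2$. Opposite points $x_0,y_0$ on the circle $z=0$ are joined by two shortest paths $\gamma_1,\gamma_2$ of length one. Multiply the metric by $1+\chi z^2$, where $\chi\ge0$ is a smooth bump, positive at the midpoint of $\gamma_1$ and supported near it.

The two paths keep their lengths and no path gets shorter, so they remain the only shortest paths. The curvature is $-\chi$ along $\gamma_1$ and zero along $\gamma_2$. The normal Jacobi fields with initial value $0$ and derivative $1$ therefore stay positive, with terminal values $J_1>J_2=1$.

Near $(x_0,y_0)$ we thus have $d=\min(d_1,d_2)$ with $d_1,d_2$ smooth. At that pair, $\partial_z\partial_{z'}d_i=-1/J_i$. The function $\psi=d_1-d_2$ has gradients $(\pm2,0)$ in each of its two arguments there, so

$$\det\begin{pmatrix}0&\psi_y^T\\ \psi_x&\psi_{xy}\end{pmatrix}=\pm4\left(\frac1{J_2}-\frac1{J_1}\right)\ne0.$$

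Away from zero frequency, the Fourier transform of $|t|$ is a multiple of $\lambda^{-2}$. So $|\psi(x,y)|$ is the kernel of a Fourier integral operator of order $-5/2$. The nonzero determinant makes its canonical relation locally a graph. Such an operator maps $H^{-5/4}$ to $H^{5/4}$ locally (Sogge 1993, Chapter 6).

Let $U$ be the union of two small discs around $x_0$ and $y_0$. Between the discs,

$$R_\nu(d/\kappa)=\max_iR_\nu(d_i/\kappa)=e_\kappa+e'_\kappa|\psi|,$$

where $e_\kappa,e'_\kappa$ are smooth and are $O(e^{-1/(2\kappa)})$ in every $C^k$ norm. For test functions $g_1,g_2$ on the two discs, the cross term of the quadratic form is therefore at most

$$Ce^{-1/(2\kappa)}\|g_1\|_{H^{-5/4}}\|g_2\|_{H^{-5/4}}$$

in absolute value. If $\nu\le1/4$, then $s=\nu+1\le5/4$. For small $\kappa$, the bound (5) on each disc then dominates the cross term, and $R_\nu(d/\kappa)$ is valid on $U$.

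**2. The threshold in Theorem 2 is sharp for $P=2$.** We show that on the real projective plane, $R_\nu(d/\kappa)$ is valid for $\nu\le1/4$ and small $\kappa$. Related expansions for powers of the distance are studied by Bilyk, Matzke and Nathe (2024).

Write $\phi(\theta)=R_\nu(\theta/\kappa)$, with $\kappa\le1$, and let $p_\ell(\theta)$ be the Legendre polynomial of degree $\ell$ evaluated at $\cos\theta$. We need $\int_0^{\pi/2}\phi\,p_\ell\sin\theta\,d\theta\ge0$ for even $\ell$. This is clear for $\ell=0$. For even $\ell\ge2$, the integral equals $I_1-I_2$, where

$$I_1=\int_0^\pi\phi\,p_\ell\sin\theta\,d\theta,\qquad I_2=\int_{\pi/2}^\pi\big(\phi-\phi(\pi/2)\big)p_\ell\sin\theta\,d\theta.$$

The coefficient $\int_0^\pi e^{-\lambda\theta}p_\ell\sin\theta\,d\theta$ is nonnegative, because the exponential is valid on the sphere. Since $p_\ell\ge1-\ell^2\theta^2/2$, it is at least $1/(2\lambda^2)$ when $\lambda\ge4\ell$. By (6), $I_1\ge\delta\kappa^2\ell^{-2-2\nu}$ for some $\delta>0$.

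Legendre's equation and two integrations by parts give

$$\ell(\ell+1)I_2=-\phi'(\pi/2)\,p_\ell(\pi/2)-\int_{\pi/2}^\pi(\phi'\sin\theta)'\,p_\ell\,d\theta.$$

Bernstein's bound $|p_\ell(\theta)|\le(\ell\sin\theta)^{-1/2}$ yields $|I_2|\le Ce^{-1/\kappa}\ell^{-5/2}$. For $\nu\le1/4$ and small $\kappa$, we get $I_1>|I_2|$ for all these $\ell$ at once.

**3. Theorem 4 fails for $P=3$.** Take $\Sigma(x)^{-1}=\operatorname{diag}(e^{2x_2},1,1)$. This is the product of a hyperbolic plane and a line, so shortest paths are unique. Fix $\nu\le1/2$, and suppose that $R_\nu(d/\kappa)$ is valid along a sequence $\kappa\to\infty$. In the limit, $-d^{2\nu}$ is positive semidefinite on signed measures of total mass zero.

Choose $k$ rays from one point of the hyperbolic plane. Points at distances $Lt$ and $Lt'$ along different rays are $L(t+t')+O(1)$ apart. The product of each ray with the line is a half-plane. Place the same compactly supported measure of mass zero on each half-plane, dilated by $L$, and let first $L$ and then $k$ tend to infinity. The terms involving different half-planes dominate.

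It follows that $\Psi(t+t')$ is a positive semidefinite kernel on $t,t'>0$, where

$$\Psi(t)=-\iint\big(t^2+(z-z')^2\big)^\nu g(z)g(z')\,dz\,dz'$$

and $g\ne0$ is a test function of integral zero. In particular $\Psi(2t)+\Psi(2t')\ge2\Psi(t+t')$, so $\Psi$ is convex. But $\Psi(0)>0$, $\Psi'(0+)=0$ and $\Psi(t)\to0$ as $t\to\infty$, which no convex function allows. Hence $R_\nu(d/\kappa)$ is invalid at all sufficiently long ranges.

## Conclusions

For smooth complete kernel fields and Matérn smoothness above $1/4$, geodesic distance can be used only on regions with unique shortest paths. On compact parts of such regions it can always be used at short ranges. A fixed nugget does not repair an invalid model, since clustering many sites near each offending site makes the negative eigenvalue arbitrarily large. This explains why a Matérn construction meant for every kernel field, like that of Paciorek and Schervish, has to depart from geodesic distance.

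Our assumptions exclude compactly supported correlations, which can vanish before shortest paths become ambiguous. We have not described the exact set of valid ranges in Theorem 1(b). For $P\ge3$ and $\nu\le1/4$, Theorem 5 leaves open the metrics in which all multiple shortest paths occur in connected families.
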